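# Approximately reachable states of the complex Ginzburg–Landau equation controlled by a real potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complex Ginzburg–Landau (CGL) equation on a torus of any dimension, with diffusion coefficient $1+i\nu$, $\nu\ne0$. The control is an arbitrary real potential $U(t,x)$, which rotates the phase and supplies no gain. For every initial state in $H^s$, with $s>d/2$ an integer, and every time, we determine the closure of the reachable set in $H^s$. It is convex, and it is cut out by explicit weighted energy inequalities. For the linear equation the answer reduces to one number, given by a variant of the Schrödinger system of entropic optimal transport. The closure then lies between two explicit balls for the $L^p$ norm, where $1-2/p=(1+\nu^2)^{-1/2}$. For the nonlinearity $|\psi|^{2\sigma}\psi$ and a nonzero initial state, it contains such a ball exactly when $\sigma d<p$. We also find the best constant in the $L^{p'}\to L^p$ estimate that holds for all real potentials.

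## 1. Introduction

### 1.1. Model and controllability concepts

Zeng and Zhang [ZZ] considered the CGL equation on $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ with a bilinear control term $(r_1+ir_2)\langle u(t),Q(x)\rangle\psi$, where $Q:\mathbb T^d\to\mathbb R^q$. For $r_1+ir_2=1-i\nu$ and a saturating field $Q$, they steered $\psi_0$ close to any state $e^{(1-i\nu)\theta}\psi_0$ with $\theta$ smooth and real. They left open the description of the reachable set.

Their controllability proofs need $r_1\neq0$, so that the control can amplify or damp the solution directly. We ask what can be reached when $r_1=0$. Thus we consider

$$
\partial_t\psi=V\psi+(1+i\nu)\Delta\psi-\gamma(1+i\mu)|\psi|^{2\sigma}\psi+iU(t,x)\psi,\qquad \psi(0)=\psi_0. \tag{1.1}
$$

Throughout, $d,\sigma\ge1$ and $s>d/2$ are integers, $V\ge0$, $\mu\in\mathbb R$ and $\nu\in\mathbb R\setminus\{0\}$. The value $\gamma=1$ gives the CGL equation, and $\gamma=0$ gives its linearization at zero. The control $U\in L^2(0,T;H^s)$ is real-valued. We write $\mathcal R_T(\psi_0,U)$ for the solution at time $T$, whenever it exists in $C([0,T];H^s)$.

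**Definition 1.1.** For $\psi_0\in H^s$ and $T>0$, the *approximately reachable set* $\mathcal A_T(\psi_0)$ is the closure in $H^s$ of the set of all states $\mathcal R_T(\psi_0,U)$.

By density, one obtains the same set from smooth potentials. One also obtains it from the potentials $\langle u(t),Q(x)\rangle$, where $Q$ consists of trigonometric polynomials and $q$ is allowed to be arbitrarily large.

### 1.2. Notation

- Integrals without a domain are over $\mathbb T^d$, with the measure of total mass one. The norm of $H^s=H^s(\mathbb T^d;\mathbb C)$ is $\|\cdot\|_s$.
- We put $\kappa=\sqrt{1+\nu^2}>1$ and define conjugate exponents $p'<2<p$ by
$$
\frac1p=\frac12-\frac1{2\kappa},\qquad \frac1{p'}=\frac12+\frac1{2\kappa}.
$$
- $B_p(r)=\{\psi\in H^s:\|\psi\|_{L^p}\le r\}$.
- $S(t)=e^{t(1+i\nu)\Delta}$ and $P_t=e^{t\kappa\Delta}$. The convolution kernel of $P_t$ is $k_t>0$. Its maximum is $k_t(0)=\big(\sum_{n\in\mathbb Z}e^{-\kappa tn^2}\big)^d$.
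- For a real function $f(t,x)$ and a real vector field $X(t,x)$,
$$
\Gamma=\Gamma(f,X)=\partial_tf+\kappa^2|\nabla f|^2+\operatorname{div}X+|X|^2+V .
$$

### 1.3. Main results

**Theorem 1.1.** *Let $\gamma=1$, $T>0$ and $\psi_0,\psi_1\in H^s$. Then $\psi_1\in\mathcal A_T(\psi_0)$ if and only if*

$$
\int e^{2f(T)}|\psi_1|^2\le\int e^{2f(0)}|\psi_0|^2+2\sigma\int_0^T\!\!\int e^{2f}\Big(\frac{\Gamma(f,X)_+}{\sigma+1}\Big)^{1+1/\sigma} \tag{1.2}
$$

*for all smooth $f$ and $X$ on $[0,T]\times\mathbb T^d$. In particular, $\mathcal A_T(\psi_0)$ is convex and does not depend on $\mu$.*

For the linear equation the optimal weights can be identified.

**Theorem 1.2.** *Let $\gamma=0$, $T>0$ and $\psi_0,\psi_1\in H^s\setminus\{0\}$. There is exactly one $\lambda>0$ for which the system*

$$
g^{1/p'}(P_Th)^{1/p}=|\psi_0|,\qquad \lambda\,(P_Tg)^{1/p'}h^{1/p}=|\psi_1| \tag{1.3}
$$

*has a continuous solution $g,h\ge0$. It is given by*

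$$
\lambda^2=\sup_{g,h}\ \frac{\int (h/P_Tg)^{1/\kappa}\,|\psi_1|^2}{\int (P_Th/g)^{1/\kappa}\,|\psi_0|^2}, \tag{1.4}
$$

*where the supremum is over positive continuous functions. One has $\psi_1\in\mathcal A_T(\psi_0)$ if and only if $\lambda\le e^{VT}$. Moreover,*

$$
B_p\Big(e^{VT}(\min k_T)^{1/\kappa}\|\psi_0\|_{L^{p'}}\Big)\subset\mathcal A_T(\psi_0)\subset B_p\Big(e^{VT}(\max k_T)^{1/\kappa}\|\psi_0\|_{L^{p'}}\Big). \tag{1.5}
$$

The same exponent governs the nonlinear equation.

**Theorem 1.3.** *Let $\gamma=1$, $T>0$ and $\psi_0\in H^s\setminus\{0\}$.*

*(i) Every $\psi_1\in\mathcal A_T(\psi_0)$ satisfies $\|\psi_1\|_{L^p}\le e^{VT}k_T(0)^{1/\kappa}\|\psi_0\|_{L^{p'}}$. No smaller constant works for all $\psi_0$.*

*(ii) $\mathcal A_T(\psi_0)$ is unbounded in $L^r$ for every $r>p$.*

*(iii) $\mathcal A_T(\psi_0)$ contains $B_p(r)$ for some $r>0$ if and only if $\sigma d<p$.*

**Remark 1.1.** The states may have zeros and arbitrary winding numbers. Global well-posedness is not assumed: the controls that we construct keep the solution in $H^s$ up to time $T$.

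**Remark 1.2.** The ratio of the radii in (1.5) tends to $1$ exponentially fast as $T\to\infty$. So for $\gamma=V=0$ and large times, the reachability condition becomes $\|\psi_1\|_{L^p}\le\|\psi_0\|_{L^{p'}}$ in the limit.

**Remark 1.3.** For $\nu=0$, Kato's inequality [Ka] gives $|\psi(T)|\le e^{VT}e^{T\Delta}|\psi_0|$ for every $U$. By Theorem 1.3(ii), no bounded majorant exists once $\nu\ne0$. The condition $\lambda\le e^{VT}$ is the exact replacement for the linear equation. It formally reduces to Kato's bound when $\kappa=1$ and $p=\infty$.

### 1.4. Methodology

A real potential prescribes the phase $\theta$ of $\psi=ae^{i\theta}$. The phase then acts on the modulus in two ways. It transports mass with velocity $2\nu\nabla\theta$, and it damps $a$ at the rate $|\nabla\theta|^2$. The reachable set records the balance between these effects.

The weighted energy identity for (1.1) contains a negative square, which can vanish when $\theta=\nu f$. Dropping the square gives the necessary conditions.

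For the converse, a minimax argument turns (1.2) into a single density $\rho(t,x)$ that satisfies all the weighted inequalities. After smoothing, these inequalities say that a certain elliptic operator is nonnegative at each time. The logarithm of its ground state, multiplied by $\nu$, is the phase that we need.

Zeros of $\psi_0$ produce errors that are small in $L^2$ but need not be uniformly small. We remove them with explicit solutions that concentrate mass. These are built from one forward and one backward heat flow.

### 1.5. Related literature

The closest work is [ZZ]. It adapts the saturation method of Duca and Nersesyan [DN], as does [DPU] for real heat equations. Multiplicative controls that depend on both $t$ and $x$ are treated for real parabolic equations in [Kh].

For Schrödinger equations, real potentials move mass without loss. Beauchard and Pozzoli [BP] used this to prove small-time approximate controllability of linear equations on the $L^2$ sphere. Nersesyan [Ne] proved approximate controllability in $H^s$ between nowhere vanishing states of equal mass, for polynomial nonlinearities. We take from [DN, BP] the idea of alternating fast phase changes with short evolutions. For (1.1) transport costs mass, and the problem is to compute that cost exactly.

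The interval $[p',p]$ is the known range of $L^r$-contractivity for $(1+i\nu)\Delta$; see [CM, CD], and [We] for the norms of the free semigroup on $\mathbb R^d$. The $L^r$ energy estimates in this range are unaffected by $U$, so the finiteness of the $L^p$ bound is classical. The condition $\sigma d<p$ also appears in the regularity theory of [DGL]. To our knowledge, the characterizations in Theorems 1.1 and 1.2 and the sharpness statements in Theorem 1.3 are new.

Several tools are borrowed:

- exponential weights, from Davies [Da];
- the passage from a nonnegative form to a positive supersolution, from Allegretto–Piepenbrink theory [Pi];
- the minimax argument, from Fan [Fa];
- a product formula of Chernoff type [Ch].

If all the exponents in (1.3) are replaced by $1$, one gets the classical Schrödinger system; see [Le].

### 1.6. Organization

Section 2 contains the energy identity and the reduction to an equation for the modulus. Section 3 proves the three theorems. Section 4 shows what changes when the field $Q$ is fixed. Proposition 2.1 is proved in the Appendix.

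## 2. Auxiliary propositions

In this section and in Subsection 3.1, $\gamma\in\{0,1\}$.

### 2.1. Local well-posedness and monotonicity

The space $H^s$ is an algebra and $S(t)$ is a contraction on it. The usual fixed point argument therefore gives a unique maximal solution of (1.1), which continues as long as its $H^s$ norm is bounded (compare [ZZ, Proposition 2.1]). The domain of $\mathcal R_T$ is open, and $\mathcal R_T$ is continuous in $(\psi_0,U)$. Concatenating controls, we obtain

$$
\psi_1\in\mathcal A_T(\psi_0)\quad\Longrightarrow\quad \mathcal A_{\tau}(\psi_1)\subset\mathcal A_{T+\tau}(\psi_0)\quad(\tau>0). \tag{2.1}
$$

The phase can be changed, and the modulus lowered, at no cost in time.

**Proposition 2.1.** *If $\chi,\psi_0\in H^s$ and $|\chi|\le|\psi_0|$, then $\mathcal A_T(\chi)\subset\mathcal A_T(\psi_0)$ for all $T>0$. In particular, $0\in\mathcal A_T(\psi_0)$.*

### 2.2. A weighted energy identity

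**Proposition 2.2.** *Let $f,X$ be smooth, $\psi\in H^1$ and $z=e^{(1-i\nu)f}\psi$. Then*

$$
\operatorname{Re}\int(1+i\nu)e^{2f}\bar\psi\,\Delta\psi=\int e^{2f}\big(\kappa^2|\nabla f|^2+\operatorname{div}X+|X|^2\big)|\psi|^2-\int|\nabla z-Xz|^2. \tag{2.2}
$$

*Consequently, every solution of (1.1) satisfies*

$$
\frac{d}{dt}\int e^{2f}|\psi|^2\le2\int e^{2f}\big(\Gamma|\psi|^2-\gamma|\psi|^{2\sigma+2}\big). \tag{2.3}
$$

*Proof.* Integrating by parts and completing the square, we see that the left side of (2.2) equals

$$
-\int e^{2f}\big|\nabla\psi+(1-i\nu)\psi\nabla f\big|^2+\kappa^2\int e^{2f}|\nabla f|^2|\psi|^2 .
$$

The first integral is $\int|\nabla z|^2$. Also

$$
\int|\nabla z-Xz|^2=\int|\nabla z|^2+\int(\operatorname{div}X+|X|^2)|z|^2 .
$$

This proves (2.2). For (2.3), multiply (1.1) by $e^{2f}\bar\psi$, integrate and take real parts. The term containing $U$ disappears. ∎

### 2.3. The amplitude equation

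Let $\theta(t,x)$ be smooth and real. For $U=\partial_t\theta$, the function $\phi=e^{-i\theta}\psi$ solves

$$
\partial_t\phi=V\phi+(1+i\nu)e^{-i\theta}\Delta(e^{i\theta}\phi)-\gamma(1+i\mu)|\phi|^{2\sigma}\phi . \tag{2.4}
$$

On a real function $a$, the real part of the right side is

$$
\mathcal L_\theta a=\Delta a-\nu\,(2\nabla\theta\cdot\nabla a+a\Delta\theta)-|\nabla\theta|^2a+Va-\gamma a^{2\sigma+1}.
$$

We call

$$
\partial_ta=\mathcal L_\theta a \tag{2.5}
$$

the amplitude equation. We allow $\theta$ to be *piecewise smooth*, that is, smooth on each closed piece of a finite partition of the time interval.

Equation (2.5) is a scalar parabolic equation and obeys the comparison principle. A smooth datum $a_0\ge0$ gives a global solution, continuous and piecewise smooth. If $a_0\not\equiv0$, this solution is positive at later times.

**Proposition 2.3.** *Let $\psi_0\in H^s$. Let $a$ solve (2.5) on $[0,T]$, with $\theta$ piecewise smooth and with a smooth datum $0\le a(0)\le|\psi_0|$. Then every $\psi_1\in H^s$ with $|\psi_1|<a(T)$ belongs to $\mathcal A_T(\psi_0)$.*

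*Proof.* Let $\theta$ be smooth on $[t',t'']$. We first show that

$$
\mathcal A_\tau(a(t''))\subset\mathcal A_{\tau+t''-t'}(a(t'))\qquad(\tau>0). \tag{2.6}
$$

Put $\delta=(t''-t')/n$ and $t_j=t'+j\delta$. Let $E_j$ be the flow of (2.4) from $t_j$ to $t_{j+1}$, and define

$$
a^0=a(t'),\qquad a^{j+1}=\operatorname{Re}E_j(a^j).
$$

Fix a ball of $H^s$ that contains the unit neighbourhood of the curve $a$. In the $H^s$ energy estimate for (2.4), the first-order term is absorbed by the dissipation. Hence, for small $\delta$, each $E_j$ is defined on this ball and is $e^{C\delta}$-Lipschitz there.

The solution of (2.4) starting from $a(t_j)$ is bounded in $H^{s+4}$ on $[t_j,t_{j+1}]$, uniformly in $j$ and $n$. Taylor's formula gives

$$
\operatorname{Re}E_j(a(t_j))=a(t_j)+\delta\,(\mathcal L_\theta a)(t_j)+O(\delta^2)=a(t_{j+1})+O(\delta^2)\quad\text{in }H^s.
$$

Taking the real part is a contraction of $H^s$. Thus $e_j=\|a^j-a(t_j)\|_s$ satisfies $e_{j+1}\le e^{C\delta}e_j+C\delta^2$ as long as $e_j\le1$. For large $n$, all the $a^j$ are therefore defined, and $a^n\to a(t'')$.

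Proposition 2.1 and (2.1) give, for every $\tau>0$,

$$
\mathcal A_\tau(a^{j+1})\subset\mathcal A_\tau\big(e^{i\theta(t_{j+1})}E_j(a^j)\big)\subset\mathcal A_{\tau+\delta}\big(e^{i\theta(t_j)}a^j\big)\subset\mathcal A_{\tau+\delta}(a^j).
$$

Hence $\mathcal A_\tau(a^n)\subset\mathcal A_{\tau+t''-t'}(a(t'))$. The continuity of $\mathcal R_\tau$ in the initial state yields (2.6).

Now let $\tau$ be so small that $|\psi_1|\le a(T-\tau)$ and $\mathcal R_\tau(\psi_1,0)$ exists. By Proposition 2.1, and by (2.6) applied on each piece,

$$
\mathcal R_\tau(\psi_1,0)\in\mathcal A_\tau(a(T-\tau))\subset\mathcal A_T(a(0))\subset\mathcal A_T(\psi_0).
$$

Let $\tau\to0$. ∎

The next proposition supplies both the optimal weights and the optimal trajectories of the linear problem.

**Proposition 2.4.** *Let $g,h$ be smooth positive solutions of $\partial_tg=\kappa\Delta g$ and $\partial_th=-\kappa\Delta h$. Put*

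$$
f=\frac1{2\kappa}\log\frac hg,\qquad X=\frac12\nabla\log(gh),\qquad b=c(t)\,g^{1/p'}h^{1/p},
$$

*where $c(t)$ is smooth and positive. Then $\Gamma(f,X)=V$ and*

$$
\mathcal L_{\nu f}\,b-\partial_tb=\big(V-c'/c-\gamma b^{2\sigma}\big)\,b. \tag{2.7}
$$

*Proof.* Let $B=\frac12\log(gh)$, so that $\log g=B-\kappa f$ and $\log h=B+\kappa f$. The two heat equations become

$$
\partial_tf+\kappa^2|\nabla f|^2+\Delta B+|\nabla B|^2=0,\qquad \partial_tB+\kappa^2(\Delta f+2\nabla f\cdot\nabla B)=0 .
$$

The first says that $\Gamma=V$.

Let $A=g^{1/p'}h^{1/p}=e^{B-f}$. Both $\partial_tA/A$ and

$$
A^{-1}\Big(\Delta A-\nu^2\big(2\nabla f\cdot\nabla A+A\Delta f+A|\nabla f|^2\big)\Big)
$$

equal $\Delta B+|\nabla B|^2+\kappa^2\big(|\nabla f|^2-\Delta f-2\nabla f\cdot\nabla B\big)$. This gives (2.7). ∎

## 3. Approximate controllability

### 3.1. Controllability along subsolutions

**Definition 3.1.** A *subsolution* on a compact time interval is a piecewise smooth function $b$ with the following properties.

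- On each closed piece, $b>0$ and $\partial_tb\le\mathcal L_\theta b$ for some smooth $\theta$.
- At the partition points, $b(t^+)\le b(t^-)$.

The phase can be eliminated from this definition.

**Proposition 3.1.** *Let $b$ be smooth and positive on $[t',t'']\times\mathbb T^d$. There is a smooth $\theta$ with $\partial_tb\le\mathcal L_\theta b$ if and only if*

$$
\int e^{2f}\,\partial_t(b^2)\le2\int e^{2f}\big(\Gamma b^2-\gamma b^{2\sigma+2}\big) \tag{3.1}
$$

*for each $t$ and all smooth time-independent $f,X$.*

*Consequently, if $b_1,b_2$ are subsolutions on the same interval and $0<\varepsilon<1$, then $\big((1-\varepsilon)b_1^2+\varepsilon b_2^2\big)^{1/2}$ is a subsolution.*

*Proof.* Identity (2.2) with $\psi=be^{i\theta}$ reads

$$
\int e^{2f}\,b\,\mathcal L_\theta b=\int e^{2f}\big(\Gamma b^2-\gamma b^{2\sigma+2}\big)-\int|\nabla z-Xz|^2,\qquad z=be^{f+i(\theta-\nu f)} .
$$

So (3.1) is necessary.

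Conversely, assume (3.1). For $\theta=\nu f$ and $X=\nabla\log(e^fb(t))$, the last integral vanishes. Hence

$$
\int e^{2f}\,b\,(\mathcal L_{\nu f}b-\partial_tb)\ge0\qquad\text{for every smooth }f. \tag{3.2}
$$

Consider the self-adjoint operator

$$
\mathcal H_t\xi=-\nu^2\operatorname{div}(b^2\nabla\xi)+b\,(\mathcal L_0b-\partial_tb)\,\xi .
$$

It is elliptic because $\nu\neq0$. Direct computation gives

$$
\mathcal H_te^f=e^f\,b\,(\mathcal L_{\nu f}b-\partial_tb). \tag{3.3}
$$

The lowest eigenvalue of $\mathcal H_t$ is simple and has a positive normalized eigenfunction $e^{f(t)}$. By simplicity and elliptic regularity, $f$ is smooth in $(t,x)$. By (3.2) and (3.3), the eigenvalue is nonnegative. Then (3.3) shows that $\partial_tb\le\mathcal L_{\nu f}b$ pointwise.

For the last assertion, note that the left side of (3.1) is linear in $b^2$ and the right side is concave in $b^2$. Apply this on a common refinement of the two partitions. The jump condition is clearly preserved. ∎

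For the rest of this subsection, fix $T>0$ and $\psi_0\in H^s\setminus\{0\}$. Fix also a smooth function $\underline a\not\equiv0$ with $0\le\underline a\le|\psi_0|$.

Call a smooth function $a_0$ *admissible* if $\underline a\le a_0\le|\psi_0|$. Admissible functions approximate $|\psi_0|$ uniformly: add to $\underline a$ a sufficiently fine mollification of $(|\psi_0|-\underline a-\delta)_+$.

Let $a_*$ be the solution of (2.5) with $\theta=0$ and an admissible datum $a_0$. By comparison, $a_*(T/2)\ge c_0$ for some $c_0\in(0,1]$ independent of $a_0$. We shall use the following fact.

**(R)** *Let $0<\tau\le T/2$, and let $b$ be a subsolution on $[\tau,T]$ with $b(\tau)\le a_*(\tau)$. Then every $\psi_1\in H^s$ with $|\psi_1|\le b(T)$ belongs to $\mathcal A_T(\psi_0)$.*

To see this, solve (2.5) from $a_0$, using $\theta=0$ before time $\tau$ and the phase of $b$ afterwards. The solution dominates $b$. Since $b(T)>0$, Proposition 2.3 applies to $(1-\varepsilon)\psi_1$, and we let $\varepsilon\to0$.

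Next we construct subsolutions that concentrate mass. For a smooth $h>0$ on $\mathbb T^d$, put

$$
I(h)=\int_0^T\|P_th\|_{L^\infty}^{2\sigma/p}\,dt .
$$

**Proposition 3.2.** *There is $c_1>0$ with the following property. For every smooth $h>0$ with $\int h\le1$, there is a subsolution $b_h$ on $[T/2,T]$ such that*

$$
b_h(T/2)\le c_0,\qquad b_h(T)\ge c_1e^{-I(h)}h^{1/p}.
$$

*In particular, $\mathcal A_T(\psi_0)$ contains every $\psi_1\in H^s$ with $|\psi_1|\le c_1e^{-I(h)}h^{1/p}$.*

*Proof.* Choose a smooth function $\ell(t)$ with $0\le\ell(t)-\|P_{T-t}h\|_{L^\infty}^{2\sigma/p}\le1$. Set

$$
b_h(t)=c_0\,k_{T/2}(0)^{-1/p}\exp\Big(-\int_{T/2}^t\ell\Big)\,(P_{T-t}h)^{1/p}.
$$

Since $c_0\le1\le k_{T/2}(0)$, we have $b_h^{2\sigma}\le\ell$. By (2.7) with $g=1$, the function $b_h$ is a subsolution.

The first bound follows from $P_{T/2}h\le k_{T/2}(0)$. The second holds with $c_1=c_0e^{-T}k_{T/2}(0)^{-1/p}$. The last assertion follows from (R). ∎

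**Proposition 3.3.** *Let $\psi_1\in H^s$. Suppose that for every $\delta>0$ there is a subsolution $b$ on $[0,T]$ with*

$$
b(0)\le|\psi_0|+\delta,\qquad b(T)\ge|\psi_1|-\delta .
$$

*Then $\psi_1\in\mathcal A_T(\psi_0)$.*

*Proof.* Fix $\varepsilon\in(0,1)$. Let $\delta\in(0,1)$, and let $b$ be the corresponding subsolution, with phase $\theta$.

**Step 1. Approximation in the mean.** Choose an admissible $a_0\ge|\psi_0|-\delta$. Then choose $\tau\in(0,T/2)$ so small that $b(\tau)\le a_*(\tau)+3\delta$.

Let $b_1$ solve (2.5) on $[\tau,T]$ with the phase $\theta$ and with $b_1(\tau)=a_*(\tau)$. It is positive, so it is a subsolution. Subtract its equation from the inequality for $b$, and test with $(b-b_1)_+$. The operator $2\nabla\theta\cdot\nabla+\Delta\theta$ is skew-symmetric, and the nonlinearity is monotone. Hence

$$
\frac d{dt}\|(b-b_1)_+\|_{L^2}^2\le2V\|(b-b_1)_+\|_{L^2}^2
$$

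on each piece. The jumps of $b$ do not increase this norm. Therefore $\|(b-b_1)_+(T)\|_{L^2}\le3\delta e^{VT}$, whatever $\theta$ is.

It follows that the continuous function $\omega=\big(|\psi_1|^2-b_1(T)^2\big)_+$ satisfies

$$
0\le\omega\le\|\psi_1\|_{L^\infty}^2,\qquad \int\omega\le C\delta,
$$

with $C$ independent of $\delta$.

**Step 2. Filling the deficit.** Put $h_0=\big(4\omega/(\varepsilon c_1^2)\big)^{p/2}$, and choose a smooth $h$ with $h_0<h<h_0+\delta$. As $\delta\to0$, the function $h$ stays uniformly bounded and $\int h\to0$. Moreover,

$$
\|P_th\|_{L^\infty}\le\min\Big\{\|h\|_{L^\infty},\ k_t(0)\int h\Big\}.
$$

Dominated convergence gives $I(h)\to0$. Fix $\delta$ so that $\int h\le1$ and $e^{-I(h)}\ge\frac12$.

Let $b_2$ equal $a_*$ on $[\tau,T/2]$ and $b_h$ afterwards. This is a subsolution, and $\varepsilon b_2(T)^2\ge\omega$. By Proposition 3.1, $\tilde b=\big((1-\varepsilon)b_1^2+\varepsilon b_2^2\big)^{1/2}$ is a subsolution on $[\tau,T]$. It satisfies

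$$
\tilde b(\tau)=a_*(\tau),\qquad \tilde b(T)^2\ge(1-\varepsilon)\big(b_1(T)^2+\omega\big)\ge(1-\varepsilon)|\psi_1|^2 .
$$

By (R), $\sqrt{1-\varepsilon}\,\psi_1\in\mathcal A_T(\psi_0)$. Let $\varepsilon\to0$. ∎

### 3.2. Proof of Theorem 1.1

We have

$$
\max_{\rho\ge0}\,(\Gamma\rho-\rho^{\sigma+1})=\sigma\Big(\frac{\Gamma_+}{\sigma+1}\Big)^{1+1/\sigma}. \tag{3.4}
$$

Integrating (2.3) therefore gives (1.2) for every reachable state. The inequality passes to the closure.

Conversely, assume (1.2). By Proposition 2.1 we may suppose that $\psi_1\neq0$. Put $\rho_j=|\psi_j|^2$ for $j=0,1$.

**Step 1. One density for all weights.** Use the variables $y=(w,m)=(e^{2f},e^{2f}X)$. They range over the convex set of smooth pairs with $w>0$. In these variables,

$$
w\Gamma=\tfrac12\partial_tw+\operatorname{div}m+Vw+\frac{|2m-\nabla w|^2+\nu^2|\nabla w|^2}{4w},
$$

which is convex in $y$.

For $0\le\rho\in L^{\sigma+1}((0,T)\times\mathbb T^d)$, define

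$$
F(\rho,y)=\int w(T)\rho_1-\int w(0)\rho_0-2\int_0^T\!\!\int w\,(\Gamma\rho-\rho^{\sigma+1}).
$$

This function is concave in $y$. In $\rho$ it is convex, continuous and coercive, so its sublevel sets are weakly compact. By (3.4), the hypothesis says that $\min_\rho F(\rho,y)\le0$ for each $y$.

Given $y_1,\dots,y_n$, consider the set

$$
\{v\in\mathbb R^n:\ \text{there is }\rho\text{ with }v_j\ge F(\rho,y_j)\text{ for all }j\}.
$$

It is convex, and it is closed by weak compactness and lower semicontinuity. Suppose that it does not contain $0$. Separation then gives numbers $\alpha_j\ge0$ with sum $1$ such that $\inf_\rho\sum\alpha_jF(\rho,y_j)>0$. By concavity, $\inf_\rho F(\rho,\sum\alpha_jy_j)>0$, which contradicts the hypothesis.

Thus the weakly compact sets $\{F(\cdot,y)\le0\}$ have the finite intersection property. Let $\rho$ belong to all of them.

Take $w=\zeta(t)e^{2f(x)}$ and $X=X(x)$. With $\Gamma=\Gamma(f,X)$ now independent of time, we get

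$$
\zeta(T)\int e^{2f}\rho_1-\zeta(0)\int e^{2f}\rho_0\le\int_0^T\!\!\int e^{2f}\Big(\zeta'\rho+2\zeta\,(\Gamma\rho-\rho^{\sigma+1})\Big). \tag{3.5}
$$

This holds for smooth $\zeta>0$, and by a limit for smooth $\zeta\ge0$.

**Step 2. Smoothing in space.** Fix $\varepsilon>0$. In (3.5), take $e^{2f}=k_\varepsilon(\cdot-x)$ and $X=0$. Then $2\Gamma\le C$ with $C=C(\varepsilon)$. So, at every point $x$,

$$
\zeta(T)P_\varepsilon\rho_1-\zeta(0)P_\varepsilon\rho_0\le\int_0^T(\zeta'+C\zeta)\,P_\varepsilon\rho(t)\,dt .
$$

Choose $\zeta=e^{-Ct}\int_0^t\eta$ and $\zeta=e^{-Ct}\int_t^T\eta$, for an arbitrary smooth $\eta\ge0$. This gives

$$
e^{-C(T-t)}P_\varepsilon\rho_1\le P_\varepsilon\rho(t)\le e^{Ct}P_\varepsilon\rho_0\quad\text{almost everywhere}. \tag{3.6}
$$

In particular, $\psi_0\ne0$.

We may also translate $f$ and $X$ in (3.5) and average against $k_\varepsilon$. By Jensen's inequality, (3.5) remains true for the triple $(P_\varepsilon\rho_0,P_\varepsilon\rho,P_\varepsilon\rho_1)$.

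**Step 3. Smoothing in time.** Let $0<\tau<T/2$, and let $\eta_\tau\ge0$ be a mollifier supported in $(-\tau,\tau)$. Let $\tilde\rho$ be the convolution in time of $P_\varepsilon\rho$ with $\eta_\tau$. On $[\tau,T-\tau]$ it is smooth, and it is positive by (3.6).

Take $\zeta=\eta_\tau(t-\cdot)$ in the smoothed version of (3.5), and use Jensen's inequality again. We obtain (3.1) for $b=\tilde\rho^{1/2}$. Thus $b$ is a subsolution on $[\tau,T-\tau]$.

Put $\beta_j=(P_\varepsilon\rho_j)^{1/2}$. These functions are smooth and positive, and (3.6) gives

$$
b(\tau)\le e^{C\tau}\beta_0,\qquad b(T-\tau)\ge e^{-C\tau}\beta_1 .
$$

**Step 4. Conclusion.** Let

$$
C'=\max_{j=0,1}\Big(\|\Delta\beta_j/\beta_j\|_{L^\infty}+\|2\beta_j\|_{L^\infty}^{2\sigma}\Big),
$$

and take $\tau$ so small that $e^{(C+C')\tau}\le2$. Extend $b$ by

$$
e^{C\tau+C'(\tau-t)}\beta_0\ \text{ on }[0,\tau],\qquad e^{-C\tau-C'(t-T+\tau)}\beta_1\ \text{ on }[T-\tau,T].
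$$

On both new pieces, $\partial_tb=-C'b\le\mathcal L_0b$. Both jumps are downward. So $b$ is a subsolution on $[0,T]$, with

$$
b(0)=e^{(C+C')\tau}\beta_0,\qquad b(T)=e^{-(C+C')\tau}\beta_1 .
$$

Since $\psi_j$ is continuous, $\beta_j\to|\psi_j|$ uniformly as $\varepsilon\to0$. Choosing first $\varepsilon$ and then $\tau$ small, we verify the hypothesis of Proposition 3.3. Hence $\psi_1\in\mathcal A_T(\psi_0)$.

Finally, each inequality (1.2) is a convex condition on $\psi_1$ and does not involve $\mu$. ∎

### 3.3. Proofs of Theorems 1.2 and 1.3

For nonzero $\psi_0,\psi_1$, let $\Lambda(\psi_0,\psi_1)$ be the square root of the supremum in (1.4). Apply (2.3) with the weights of Proposition 2.4, built from $P_tg$ and $P_{T-t}h$. For both values of $\gamma$, this gives

$$
\psi_1\in\mathcal A_T(\psi_0)\quad\Longrightarrow\quad\Lambda(\psi_0,\psi_1)\le e^{VT}. \tag{3.7}
$$

Here we pass from smooth to continuous positive $g,h$ by uniform approximation. Below we use the relations $2/p=1-1/\kappa$ and $2/p'=1+1/\kappa$.

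*Proof of Theorem 1.2.*

**Step 1. Solving (1.3).** Let $\mathcal C$ be the set of continuous functions $H$ with $\min k_T\le H\le\max k_T$. For $H\in\mathcal C$, put

$$
g=|\psi_0|^{p'}H^{-p'/p},\qquad h=\lambda^{-p}\,|\psi_1|^p\,(P_Tg)^{-p/p'},
$$

where $\lambda>0$ is chosen so that $\int h=1$. The map $H\mapsto P_Th$ is continuous from $\mathcal C$ to itself, and its image is equicontinuous. By Schauder's theorem it has a fixed point, which gives a solution of (1.3).

**Step 2. The criterion.** Let $(g,h,\lambda)$ be any solution of (1.3). Neither $g$ nor $h$ vanishes identically.

Insert $g+\varepsilon$ and $h+\varepsilon$ in the quotient in (1.4). As $\varepsilon\to0$, the numerator tends to $\lambda^2\int hP_Tg$. By dominated convergence, the denominator tends to $\int gP_Th$. The two integrals are equal and positive, so $\lambda\le\Lambda$.

Next, approximate $g,h$ uniformly by smooth positive functions $g_n,h_n$. By (2.7),

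$$
b_n(t)=e^{Vt}(P_tg_n)^{1/p'}(P_{T-t}h_n)^{1/p}
$$

is a subsolution. Moreover, $b_n(0)\to|\psi_0|$ and $b_n(T)\to e^{VT}|\psi_1|/\lambda$ uniformly. Proposition 3.3 gives

$$
c\,\psi_1\in\mathcal A_T(\psi_0)\qquad\text{for }0\le c\le e^{VT}/\lambda . \tag{3.8}
$$

Applying (3.7) with $c=e^{VT}/\lambda$, we get $\Lambda\le\lambda$. Hence $\lambda=\Lambda$, which proves (1.4) and the uniqueness of $\lambda$. The criterion now follows from (3.7) and (3.8).

**Step 3. The two balls.** Let $K_j=\operatorname{supp}\psi_j$, and put $k_*=\min\{k_T(x-x'):x\in K_1,\ x'\in K_0\}$. We claim that

$$
k_T(0)^{-1/\kappa}\,\frac{\|\psi_1\|_{L^p}}{\|\psi_0\|_{L^{p'}}}\le\Lambda\le k_*^{-1/\kappa}\,\frac{\|\psi_1\|_{L^p}}{\|\psi_0\|_{L^{p'}}}. \tag{3.9}
$$

By homogeneity we may take both norms equal to $1$.

For the lower bound, choose $g=|\psi_0|^{p'}+\varepsilon$ and $h=|\psi_1|^p+\varepsilon$. Both $P_Tg$ and $P_Th$ are at most $k_T(0)+\varepsilon$. Also

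$$
\int h^{1/\kappa}|\psi_1|^2\ge1\ge\int g^{-1/\kappa}|\psi_0|^2 .
$$

So $\Lambda^2\ge(k_T(0)+\varepsilon)^{-2/\kappa}$.

For the upper bound, normalize arbitrary $g,h>0$ by $\int_{K_0}g=\int_{K_1}h=1$. This does not change the quotient. Then $P_Tg\ge k_*$ on $K_1$, and $P_Th\ge k_*$ on $K_0$. Hölder's inequality gives

$$
\int h^{1/\kappa}|\psi_1|^2\le\|\psi_1\|_{L^p}^2=1,\qquad 1=\|\psi_0\|_{L^{p'}}^2\le\int g^{-1/\kappa}|\psi_0|^2 .
$$

So the quotient is at most $k_*^{-2/\kappa}$. This proves (3.9), and (1.5) follows because $k_*\ge\min k_T$. ∎

*Proof of Theorem 1.3.*

(i) The estimate follows from (3.7) and (3.9).

For optimality, let $\psi_0=\psi_1$ be a smooth function supported in a small ball. Then $k_*$ is as close to $k_T(0)$ as we wish. By (3.8) and (3.9), the linear equation has solutions for which $\|\psi(T)\|_{L^p}/\|\psi_0\|_{L^{p'}}$ is arbitrarily close to $e^{VT}k_T(0)^{1/\kappa}$.

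Fix such a solution and its control $U$. For $\gamma=1$, the function $\varepsilon^{-1}\mathcal R_t(\varepsilon\psi_0,U)$ solves (1.1) with the nonlinear term multiplied by $\varepsilon^{2\sigma}$. By Gronwall's inequality, it exists on $[0,T]$ for small $\varepsilon$ and converges in $H^s$ to the linear solution. So the constant cannot be lowered.

(ii) Let $h_1>0$ be smooth with $\int h_1=1$, and put $h_N(x)=h_1(Nx)$ for $N\in\mathbb N$. For each $t>0$,

$$
\|P_th_N\|_{L^\infty}=\|P_{N^2t}h_1\|_{L^\infty}\to1\quad\text{as }N\to\infty,
$$

and these norms are bounded by $\|h_1\|_{L^\infty}$. Hence $I(h_N)\to T$. Proposition 3.2 gives

$$
\sup\{\|\psi_1\|_{L^r}:\psi_1\in\mathcal A_T(\psi_0)\}\ge c_1e^{-T}\|h_1\|_{L^{r/p}}^{1/p}.
$$

For $r>p$, the right side can be made arbitrarily large by the choice of $h_1$.

(iii) Suppose that $\sigma d<p$. Since $k_t(0)\le Ct^{-d/2}$ on $(0,T]$, the integral $I_0=\int_0^Tk_t(0)^{2\sigma/p}dt$ is finite. It bounds $I(h)$ whenever $\int h\le1$.

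Put $r_0=c_1e^{-I_0}$. If $\|\psi_1\|_{L^p}<r_0$, there is a smooth $h>|\psi_1/r_0|^p$ with $\int h\le1$. Then $\psi_1\in\mathcal A_T(\psi_0)$ by Proposition 3.2.

Suppose now that $\sigma d\ge p$. Use Proposition 2.4 with $g=1$ and $h(t)=k_{T-t+\varepsilon}$, so that $e^{2f}=h^{1/\kappa}$. The kernel $k_t$ is a periodized Gaussian, and the power $1/\kappa$ is subadditive. Therefore

$$
\int k_t^{1/\kappa}\le Ct^{\frac d2(1-1/\kappa)}=Ct^{d/p}.
$$

For any solution of (1.1), put $Y(t)=e^{-2Vt}\int h(t)^{1/\kappa}|\psi(t)|^2$. By (2.3) and Jensen's inequality,

$$
Y'\le-2\Big(\int h^{1/\kappa}\Big)^{-\sigma}Y^{\sigma+1}\le-c\,(T-t+\varepsilon)^{-\sigma d/p}\,Y^{\sigma+1}.
$$

Integrating, we find that every $\psi_1\in\mathcal A_T(\psi_0)$ satisfies

$$
\int k_\varepsilon^{1/\kappa}|\psi_1|^2\le C\Big(\int_0^T(t+\varepsilon)^{-\sigma d/p}\,dt\Big)^{-1/\sigma}.
$$

The right side tends to $0$ with $\varepsilon$. For $\psi_1=rk_\varepsilon^{1/p}\in B_p(r)$, the left side equals $r^2$. So $\mathcal A_T(\psi_0)$ contains no ball $B_p(r)$ with $r>0$. ∎

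## 4. Concluding comments

### 4.1. A fixed finite number of controls

In [ZZ] and [DN], finitely many Fourier modes generate a dense family of multipliers in small time. This fails for (1.1), which is why we let the number of modes grow.

With arbitrary potentials, every $\psi_1\in H^s$ with $|\psi_1|\le|\psi_0|$ is a limit of states reached in times tending to zero, by Proposition 2.1. For a fixed analytic field, the moduli of such limits lie in a family with finitely many parameters.

**Proposition 4.1.** *Let $\psi_0\in H^s$, and let $Q:\mathbb T^d\to\mathbb R^q$ be real analytic. Suppose that $T_n\to0$ and $\mathcal R_{T_n}(\psi_0,\langle u_n,Q\rangle)\to\psi_1$ in $L^2$. Then either $\psi_1=0$, or*

$$
|\psi_1|=\exp\Big(-\sum_{j=1}^q|\nabla\varphi_j|^2\Big)|\psi_0|\quad\text{for some }\varphi_j\in\operatorname{span}\{Q_1,\dots,Q_q\}.
$$

*Proof.* Spatially constant potentials do not affect $|\psi|$. So we may assume that the $Q_j$ are linearly independent modulo constants.

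Let $\psi^n$ be the solutions. Put $v_n(t)=\int_0^tu_n$ and $\theta_n=\langle v_n,Q\rangle$. Then $\phi_n=e^{-i\theta_n}\psi^n$ solves (2.4). For a matrix $M\ge0$, let

$$
D_M=\sum_{j,l}M_{jl}\,\nabla Q_j\cdot\nabla Q_l .
$$

With $M_n(t)=\int_0^tv_n\otimes v_n$, we have $D_{M_n(t)}=\int_0^t|\nabla\theta_n|^2$.

Suppose that $t_n\le T_n$ and $\operatorname{tr}M_n(t_n)\le L$. The energy estimate

$$
\frac d{dt}\|\phi_n\|_s^2\le C\big(1+|v_n|^2+\|\phi_n\|_s^{2\sigma}\big)\|\phi_n\|_s^2
$$

bounds $\phi_n$ in $H^s$ on $[0,t_n]$, uniformly for large $n$. By (2.4), the time derivative of $e^{(1+i\nu)D_{M_n(t)}}\phi_n$ is $O(1+|v_n|)$ in $H^{s-2}$. Its integral over $[0,t_n]$ is $O(t_n+\sqrt{Lt_n})$. Interpolation gives

$$
|\psi^n(t_n)|-e^{-D_{M_n(t_n)}}|\psi_0|\to0\quad\text{in }L^2. \tag{4.1}
$$

If $\operatorname{tr}M_n(T_n)$ is bounded along a subsequence, take $t_n=T_n$ and diagonalize a limit of the matrices. This gives the stated form.

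Otherwise, for any $L$ and all large $n$, choose $t_n$ with $\operatorname{tr}M_n(t_n)=L$. The quantity $e^{-Vt}\|\psi^n(t)\|_{L^2}$ is nonincreasing, so (4.1) yields

$$
\|\psi_1\|_{L^2}\le\sup\big\{\|e^{-LD_M}\psi_0\|_{L^2}:\ M\ge0,\ \operatorname{tr}M=1\big\}.
$$

Each such $D_M$ is analytic, nonnegative and not identically zero. Hence it is positive almost everywhere. By Dini's theorem the supremum tends to $0$ as $L\to\infty$, so $\psi_1=0$. ∎

### 4.2. Remaining questions

We have not determined the approximately reachable set at a fixed positive time for a fixed field $Q$. Our construction also gives no estimate of the number of modes needed for a given accuracy. For $\gamma=1$, we do not know a formula for the optimal weights in (1.2) comparable to (1.3).

## Appendix

*Proof of Proposition 2.1.* Let $U$ be a smooth potential for which $\mathcal R_T(\chi,U)$ exists. By density, it suffices to show that this state lies in $\mathcal A_T(\psi_0)$. We use the standard bounds

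$$
\|S(t)\|_{L^\infty\to L^\infty}\le\kappa^{d/2},\qquad \|S(t)\|_{H^{j-1}\to H^j}\le Ct^{-1/2}\qquad(0<t\le1).
$$

**Step 1. The case $\chi=e^{i\varphi}\psi_0$, with $\varphi$ smooth and real.** Start from $\psi_0$. Apply the potential $\varphi/\delta$ on $[0,\delta]$ and the potential $U$ on $[\delta,T]$.

On $[0,\delta]$, the function $\phi=e^{-it\varphi/\delta}\psi$ solves (2.4) with $\theta=t\varphi/\delta$. All space derivatives of $\theta$ are bounded independently of $\delta$. Hence $\partial_t\phi-(1+i\nu)\Delta\phi$ is bounded in $H^{s-1}$ as long as $\|\phi\|_s\le\|\psi_0\|_s+1$.

By Duhamel's formula, $\|\phi(t)-S(t)\psi_0\|_s\le C\sqrt t$ during that time. For small $\delta$, the solution therefore exists on $[0,\delta]$, and $\psi(\delta)\to\chi$ in $H^s$ as $\delta\to0$.

It follows that $\psi(\delta)-\mathcal R_\delta(\chi,U)\to0$. Gronwall's inequality on $[\delta,T]$ shows that $\psi(T)$ exists for small $\delta$ and tends to $\mathcal R_T(\chi,U)$.

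**Step 2. The general case.** Every point of the closed unit disc is the midpoint of two points of the unit circle. So we can write

$$
\chi=\tfrac12\big(e^{i\alpha}+e^{i\beta}\big)\psi_0
$$

with bounded measurable real functions $\alpha,\beta$.

Let $\tilde\varphi_n$ equal $\alpha$ where $\sin nx_1>0$, and $\beta$ elsewhere. Choose smooth real $\varphi_n$ with $\|\varphi_n-\tilde\varphi_n\|_{L^2}\le1/n$. Then the functions $\chi_n=e^{i\varphi_n}\psi_0\in H^s$ are bounded in $L^\infty$ and converge weakly in $L^2$ to $\chi$.

Let $\psi^n$ and $\psi$ be the solutions with potential $U$ and data $\chi_n$ and $\chi$. Duhamel's formula in $L^\infty$ gives a time $t_0\in(0,T)$, independent of $n$, up to which the $\psi^n$ are uniformly bounded in $L^\infty$ for as long as they exist. We also have the tame estimate

$$
\big\||\phi|^{2\sigma}\phi\big\|_j\le C_j\|\phi\|_{L^\infty}^{2\sigma}\|\phi\|_j .
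$$

It shows that the $\psi^n$ exist in $H^s$ on all of $[0,t_0]$. Together with the smoothing bound and induction on $j$, it also shows that they are uniformly bounded in each $H^j$ on compact subintervals of $(0,t_0]$.

On $[0,t_0]$ we have

$$
\|\psi^n(t)-\psi(t)\|_{L^2}\le\|S(t)(\chi_n-\chi)\|_{L^2}+C\int_0^t\|\psi^n-\psi\|_{L^2}.
$$

The first term on the right is bounded. It tends to $0$ for each $t>0$, because $S(t)$ is compact. By Gronwall's inequality, $\psi^n(t_0)\to\psi(t_0)$ in $L^2$, and by interpolation in $H^s$.

Continuous dependence on $[t_0,T]$ now gives $\mathcal R_T(\chi_n,U)\to\mathcal R_T(\chi,U)$. By Step 1, each $\mathcal R_T(\chi_n,U)$ lies in the closed set $\mathcal A_T(\psi_0)$, and so does the limit. ∎
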